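# The Price of Transferring Only from the Preceding Tasks in Adjacently Similar Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of $K$-armed bandit tasks, with $T$ steps in total, whose mean rewards change by at most $\epsilon$ between consecutive tasks. We ask how well a policy can do if it sees only the data of the last $w$ tasks. For long tasks and fixed $K$, the best worst-case ratio between its regret and the gap-dependent regret attainable with the whole history is $\Theta(\max\{1,(w\epsilon\log T)^{-1/4}\})$. For arbitrary $K$, the same formula holds up to one factor $\log T$. Pooling reward samples, as the Tr-UCB algorithm does, loses the larger factor $\Omega(1/(w\epsilon))$. Our lower bound covers every use of the recalled data. The matching algorithm transfers no reward values, only the number of pulls of each arm.

## I. INTRODUCTION

An agent that meets a sequence of similar bandit tasks should not have to repeat all of its exploration in each one. Rahul and Katewa [1] model this by bounding the change in the mean rewards between consecutive tasks. Their algorithm Tr-UCB pools the samples of the current task with those of the preceding task. They leave open both a regret lower bound and the extension to several preceding tasks.

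In this paper, we determine how far any algorithm with this information can go. A policy has *recall $w$* if it sees the last $w$ tasks and nothing older, so Tr-UCB has recall one. When such a policy plays only the best arm for $w$ tasks, it forgets how bad the other arms were. It can avoid this by paying for an occasional suboptimal pull. Otherwise, it must re-examine the forgotten arms on a schedule that does not depend on their gaps. We show that one of these costs is unavoidable, and we find the best balance between them.

**Related Work.** Cheung and Lyu [2] and Prevost et al. [3] give tight bounds for one target task with a fixed set of source samples. The source data in [4] come from an unknown adaptive policy. In these works the learner does not choose the source data. In our problem it does, and this is what allows it to beat pooling.

Krishnamurthy and Gopalan [5] handle slow drift by suspending an arm for a time proportional to its gap. Our algorithm combines their idea with phased elimination [6]. Our lower bounds use the hidden change of Garivier and Moulines [7]. Lower bounds for the particular sliding-window UCB algorithm appear in [8], and arm-dependent non-stationarity with unlimited memory is studied in [9].

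Bandit rules that recall only recent rounds go back to Robbins [10]. The idea of using a clock and one's own actions as a record appears in Cover [11]. Those papers concern long-run average reward in a fixed bandit. Bounded recall with full-information feedback is studied in [12]. We know of no earlier result on the cost of bounded recall in transfer between bandit tasks.

**Main Contributions.**

1. We give an algorithm, Tr-Count, that transfers only pull counts. With recall one and $\epsilon\log T\ge1$, it reduces the per-task cost of an arm with gap $\Delta\ge\epsilon$ from order $\log T/\Delta$ to order $\epsilon\log T/\Delta^2$ (Theorem 1).
2. We prove a trade-off between different gaps for policies with recall $w$ (Theorem 2). For two arms and identical tasks, the settings of Tr-Count cover the whole optimal trade-off (Corollary 1).
3. We deduce the fourth-root price of recall (Theorem 3).
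4. We show that, when the arms have different similarity parameters, bounded recall can raise the regret from logarithmic to linear in the number of tasks (Theorem 4).

**Notations:** We write $[l]=\{1,\dots,l\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## II. PRELIMINARIES AND PROBLEM STATEMENT

There are $J$ tasks and $K\ge2$ arms. Task $j$ has $n_j$ steps, and $T=\sum_jn_j\ge3$. Rewards are independent and lie in $[0,1]$. Within task $j$, arm $k$ has a fixed distribution with mean $\mu_k^j$. Its gap is $\Delta_k^j=\max_l\mu_l^j-\mu_k^j$, and its number of pulls is $N_k^j$. An *instance* $\nu$ specifies all the distributions, subject to the assumption of [1].

**Assumption 1.** For all $k\in[K]$ and $j\in[J-1]$, $|\mu_k^{j+1}-\mu_k^j|\le\epsilon_k$.

The parameters are known. We put $\epsilon=\max_k\epsilon_k$ and assume $0<\epsilon\le1/8$. The pseudo-regret is
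$$R_J(\nu)=\sum_{j=1}^J\sum_{k=1}^K\Delta_k^j\,\mathbb E_\nu[N_k^j].$$

The *window* of task $j$ is the ordered list of all actions and rewards in tasks $j-w,\dots,j-1$. A policy has **recall $w\ge1$** if each action in task $j$ is a function of

- the index $j$ and its window,
- the observations made so far in task $j$, and
- a random seed, drawn once and independently of the rewards.

No other state passes between tasks. The seed allows arbitrary randomization. Taking $w\ge J$ gives unlimited recall.

We use the notation
$$L=\log T,\qquad \theta=\min\{1,w\epsilon L\},\qquad g(\Delta)=\frac{\epsilon L}{\Delta(\Delta+\epsilon)}.$$
Our benchmark is
$$\mathcal C(\nu)=\sum_{k=1}^K\Big(\frac{L}{\Delta_k^1}+\sum_{j=1}^Jg(\Delta_k^j)\Big),$$
where, here and below, terms with zero gap are omitted. This is the cost of examining an arm of gap $\Delta$ once every $1+\Delta/\epsilon$ tasks.

For long tasks, unlimited recall attains regret $C\,\mathcal C(\nu)$ on every instance (Theorem 1 with $w\ge1/\epsilon$). When the $\epsilon_k$ are equal, this order is necessary already on identical tasks (Theorem 2(i)). We therefore define the *price of recall* as
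$$\rho_w=\inf_{\text{policies with recall }w}\ \ \sup_{\nu:\ \mathcal C(\nu)>0}\frac{R_J(\nu)}{\mathcal C(\nu)}.$$
If $J\epsilon\ge1$ and all tasks are identical, with gaps $\Delta_k$, then
$$\mathcal C(\nu)\le2J\epsilon L\sum_k\Delta_k^{-2}.\tag{1}$$

## III. ALGORITHMS AND REGRET ANALYSIS

We first measure the loss of sample pooling. We then present our algorithm and the lower bounds.

### A. Pooling Reward Samples (Tr-UCB)

Tr-UCB pulls each arm once at the start of a task. After $t$ steps, it selects the arm that maximizes
$$\min\Big\{\hat\mu_1+\sqrt{\tfrac{\alpha\log t}{2N}},\ \ \hat\mu_2+\sqrt{\tfrac{\eta\log(B_k+t)}{2(N+M)}}\Big\},$$
where $\alpha>2$, $\eta>8$ and $B_k\ge0$. Here $\hat\mu_1$ averages the arm's $N$ current samples, and $\hat\mu_2$ also includes $M$ transferred samples. We allow these to come from the last $w$ tasks. The algorithm of [1] has $w=1$.

**Lemma 1.** Let every task have length $n\ge4$. Let arm 1 always pay $1/2$ and the other arms always pay $1/2-\Delta$. If $n\Delta^2\ge(\alpha+K)\log n$, then Tr-UCB has
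$$R_J\ge\frac{(K-1)J\log(n/2)}{4(w+1)\Delta}.$$

*Proof.* Suppose first that $N_1^j\ge n/2+1$, and consider the last pull of arm 1 in task $j$. Its index is at most $\frac12+\sqrt{\alpha\log n/n}\le\frac12+\Delta$. The index of arm $k\ne1$ is at least $\frac12-\Delta+\sqrt{\log(n/2)/S_k}$, where $S_k$ counts its pulls in tasks $j-w,\dots,j$. Hence $S_k\ge\log(n/2)/(4\Delta^2)$.

If instead $N_1^j<n/2+1$, then task $j$ has at least $n/4\ge K\log n/(4\Delta^2)$ suboptimal pulls. In both cases $\sum_{k\ne1}S_k\ge(K-1)\log(n/2)/(4\Delta^2)$. Summing over $j$ counts each pull at most $w+1$ times. ∎

**Remark 1.** On these identical tasks, Tr-UCB with $w=1$ gains at most a constant factor over restarting UCB, however small $\epsilon$ is. With $\Delta=1/4$ and $1/\epsilon\le J\le n$, (1) shows that its ratio to $\mathcal C$ is at least $c/(w\epsilon)$.

### B. Transfer of Pull Counts (Tr-Count)

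If phased elimination drops an arm after about $4^rL$ pulls, then its gap is about $2^{-r}$. The pull count alone thus says how long the arm may sleep. Before this count leaves the window, Tr-Count renews the record with a few pulls, which we call a *note*. Notes are expensive for arms with large gaps, so those arms receive none and share one waking schedule. A parameter $D\in[\theta^{1/3},1]$ sets the dividing gap.

Define the integers
$$u=\lceil32L\rceil,\quad p=\Big\lfloor\log_2\frac1{4\epsilon}\Big\rfloor,\quad s=\Big\lceil\log_2\frac8D\Big\rceil,\quad q=\Big\lceil\log_2\frac{16}{\theta^{1/3}}\Big\rceil.$$
They satisfy $p\ge1$ and $q>s$. A count $N$ is decoded into the *level* $\ell(N)=\min\{p,\ell_0(N)\}$, where
$$\ell_0(N)=\begin{cases}s,&N=0\ \text{ or }\ u\le N\le u4^s,\\ q+N-1,&1\le N<u,\\ \max\{q,\lfloor\log_4(N/u)\rfloor\},&N>u4^s.\end{cases}$$

**Algorithm 1: Tr-Count.** *Require:* $K,T,\epsilon,w,D$. For each task $j=1,\dots,J$:

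1. For each arm $k$, find the latest task $i_k$ of the window in which it was pulled, and set $\ell_k=\ell(N_k^{i_k})$. If there is none, set $\ell_k=\ell(0)$.
2. Arm $k$ is *awake* if $j\equiv1\pmod{2^{p-\ell_k}}$, and *asleep* otherwise.
3. For each sleeping arm with $\ell_k\ge q$ and $i_k=j-w$, write a note by pulling it $\ell_k-q+1$ times.
4. Make the awake arms active (arm 1 if none is awake). For phases $r=1,2,\dots$, until the task ends:
   - Pull the active arms in turn until each has $u4^r$ pulls in this task.
   - Eliminate each arm whose sample mean in this task is more than $\frac32 2^{-r}$ below the largest active sample mean.

The regret is described by the function
$$f_D(\Delta)=\begin{cases}g(\Delta)+\Delta/w,&0<\Delta<D,\\[2pt] \epsilon L/(D\Delta),&\Delta\ge D.\end{cases}$$

**Theorem 1.** Suppose $n_j\ge5KL/\epsilon^2$ for all $j$. On every instance, Tr-Count satisfies
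$$R_J\le C\sum_{k=1}^K\Big(\frac L{\Delta_k^1}+\sum_{j=1}^Jf_D(\Delta_k^j)\Big).\tag{2}$$
In particular, $D=\theta^{1/4}$ gives $R_J(\nu)\le C\theta^{-1/4}\,\mathcal C(\nu)$.

*Proof.* See Appendix A.

**Benefit of Transfer.** When $\epsilon L\ge1$, the counts of one preceding task suffice to attain the benchmark. Compared with Lemma 1, this saves a factor of order $\Delta/\epsilon$ once $J\ge1/\epsilon$. Apart from the task index and $T$, Tr-Count uses nothing that is unavailable to Tr-UCB.

### C. Lower Bounds for Policies with Recall $w$

From now on, all tasks have length $n$. Call an instance *separated* if all its nonzero gaps are at least $\epsilon/2$. Call a policy *safe* if, on every separated instance, its expected regret in each task is at most $\sqrt n$. This is a weak requirement, since restarting UCB has regret $O(K\log n/\epsilon)$ per task on such instances.

Let $\epsilon\le a\le b\le1/4$. Let $B$ consist of identical Bernoulli tasks in which arm 1 has mean $1/2$ and all other arms have gap $b$. For $k\ne1$, let $A_k$ be the same, except that arm $k$ has gap $a$. Put $c_0=1/1152$.

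**Theorem 2.** Let $\epsilon_k=\epsilon$ for all $k$, $J\ge4/\epsilon$ and $n\ge(32/\epsilon)^4$. Every safe policy with recall $w$ satisfies the following.

(i) $R_J(B)\ge c_0(K-1)J\,\epsilon\log n/b^2$.

(ii) If $R_J(B)<c_0Jb/w$ and $R_J(A_k)<c_0Ja/w$ for all $k\neq1$, then
$$R_J(B)\ge c_0(K-1)J\,\frac{\epsilon\log n}{ab}.$$

*Proof.* See Appendix B.

Part (ii) says that a policy which pays for a record at neither gap must examine arms of gap $b$ as often as arms of gap $a$. It follows that both branches of $f_D$ are necessary.

**Corollary 1.** In Theorem 2, let $K=2$ and $J\le n$, and write $B_\Delta$ for the instance $B$ with $b=\Delta$. For every safe policy with recall $w$, there is one $D\in[\theta^{1/3},1]$ such that
$$R_J(B_\Delta)\ge cJf_D(\Delta)\qquad\text{for all }\Delta\in[\epsilon,1/4].$$
Tr-Count with this $D$ has $R_J(B_\Delta)\le CJf_D(\Delta)$ for all these $\Delta$.

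*Proof.* See Appendix C.

The next theorem is our main result. It does not assume safety.

**Theorem 3.** Let $\epsilon_k=\epsilon$ for all $k$, $J\ge4/\epsilon$ and $n\ge(KJ)^{12}$. If $K\le32\,\theta^{-1/2}$, then
$$c\,\theta^{-1/4}\le\rho_w\le C\,\theta^{-1/4}.$$
For every $K$, we have $c\max\{1,\theta^{-1/4}/L\}\le\rho_w\le C\,\theta^{-1/4}$.

*Proof.* See Appendix D.

**Remark 2.** For fixed $K$, the two statements give $\rho_w=\Theta(\theta^{-1/4})$ for all $w$. Recall of order $1/(\epsilon\log T)$ is therefore necessary and sufficient to match the benchmark. With recall one, the ratio $\Omega(1/\epsilon)$ of Tr-UCB can be improved to order $\max\{1,(\epsilon\log T)^{-1/4}\}$, and no further.

### D. Unequal Similarity Parameters

The bound (2) charges every arm at the largest parameter $\epsilon$. The following example shows that it cannot charge each arm at its own $\epsilon_k$.

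**Theorem 4.** Let $K=2$, $\epsilon_1=1/8$, $\epsilon_2=0$ and $J\le n$, with $n$ above a universal constant. There are instances $A$ and $B$, in which arm 1 is always optimal, such that every safe policy with recall $w$ has
$$R_J(A)+R_J(B)\ge c\,\Big\lfloor\frac J{w+1}\Big\rfloor.$$
Some safe policy with unlimited recall has $R_J(A)+R_J(B)\le C\log T$.

*Proof.* See Appendix E.

## IV. ILLUSTRATIVE EXAMPLE

Take two arms, identical tasks, $w=1$ and a small value of $\theta=\epsilon L$. The table gives the order of the regret per task. Its entries come from the bounds above, not from simulation. The first row is a lower bound and the others are upper bounds.

| Policy | $\Delta=\theta^{1/4}/4$ | $\Delta=1/8$ | $\Delta=1/4$ |
|---|---|---|---|
| Tr-UCB | $L\theta^{-1/4}$ | $L$ | $L$ |
| Tr-Count, $D=\theta^{1/3}$ | $\theta^{5/12}$ | $\theta^{2/3}$ | $\theta^{2/3}$ |
| Tr-Count, $D=\theta^{1/4}$ | $\theta^{1/4}$ | $\theta^{3/4}$ | $\theta^{3/4}$ |
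| Tr-Count, $D=1/4$ | $\theta^{1/4}$ | $1$ | $\theta$ |
| Unlimited recall | $\theta^{1/2}$ | $\theta$ | $\theta$ |

A small $D$ wakes very bad arms too often, and a large $D$ writes notes on expensive arms. The choice $D=\theta^{1/4}$ stays within a factor $\theta^{-1/4}$ of the last row at every gap.

## V. CONCLUSIONS

We determined the cost of restricting transfer to the last $w$ adjacently similar tasks. Pull counts attain the optimal ratio to the full-history benchmark, and pooled reward samples fall short of it by a polynomial factor. Our results assume long tasks. The case of short tasks remains open, as do the factor $\log T$ for very large $K$ and the exact price for unequal parameters.

## APPENDIX

### A. Proof of Theorem 1

We have $\epsilon\le\theta^{1/3}\le D$. We repeatedly use
$$\frac{\epsilon L}{x\Delta}\le2g(\Delta)\qquad\text{whenever }\max\{\Delta,\epsilon\}\le x.\tag{3}$$

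Draw in advance $n_j$ rewards for each arm in each task $j$. Let $G$ be the event that, for all $j,k,r$ with $u4^r\le n_j$, the first $u4^r$ rewards of arm $k$ in task $j$ have average within $2^{-r}/4$ of $\mu_k^j$. By Hoeffding's inequality, $\Pr(G^c)\le2KTe^{-u/8}\le2T^{-2}$. Thus $G^c$ contributes at most $2/T$ to the regret.

If all gaps vanish, there is nothing to prove. Otherwise this contribution is absorbed in (2), because $f_D\ge g\ge\epsilon/2\ge1/T$ on $(0,1]$. From now on we work on $G$.

*Step 1: one task.* Suppose that all optimal arms are awake in task $j$. An arm eliminated in phase $r$ has gap greater than $2^{-r}$, so no optimal arm is eliminated. An arm pulled in phase $r$ has gap at most $4\cdot2^{-r}$. This is trivial for $r=1$, and otherwise follows from its survival in phase $r-1$. Hence an awake arm with gap $\Delta>0$ costs at most $16u/\Delta$ in this task.

A note has at most $p<u$ pulls, and $n_j\ge2Ku4^p$. So phases $1,\dots,p$ are completed.

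Fix an arm and drop the index $k$. If it is awake in task $j$, let $r_j$ be its elimination phase when that is less than $p$, and let $r_j=p$ otherwise. Its count is $u4^{r_j}$ in the first case and at least $u4^p$ in the second. Its next level is therefore
$$\lambda_j=\begin{cases}\min\{p,s\},&r_j\le s,\\ \min\{p,\max\{q,r_j\}\},&r_j>s.\end{cases}$$
This is nondecreasing in $r_j$ and is at least $r_j$. With $\Gamma^i=\Delta^i+2^{-p}\ge\Delta^i+\epsilon$, we have
$$2^{-r_j}\le\Gamma^j\le5\cdot2^{-r_j}.\tag{4}$$

*Step 2: sleeping arms are suboptimal.* The level does not change during a sleep. Level $s$ is also the decoding of an empty record. A level $\lambda\ge q$ is renewed every $w$ tasks by a note, which decodes to $\lambda$.

The next awake task $j'$ is thus the first index after $j$ that is congruent to 1 modulo $2^{p-\lambda_j}$. Gaps change by at most $2\epsilon$ per task. So, for $j\le i\le\min\{j',J\}$,
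$$|\Delta^i-\Delta^j|\le2\epsilon\,2^{p-\lambda_j}\le\tfrac12 2^{-r_j},\qquad\text{and hence}\quad\Gamma^i\le\tfrac32\Gamma^j.\tag{5}$$
If $j'>j+1$, then $r_j\le\lambda_j<p$ and $\Delta^j>2^{-r_j}$. For the same $i$, this gives
$$0<\tfrac12\Delta^j\le\Delta^i\le\tfrac32\Delta^j.\tag{6}$$
All arms are awake in task 1. By (6) and induction over tasks, the hypothesis of Step 1 always holds.

*Step 3: cost of awake tasks.* Task 1 costs at most $16u/\Delta^1$. Now let $j<j'\le J$ be consecutive awake tasks with $\Delta^{j'}>0$. Let $j^-$ be the awake task before $j$, with $j^-=j$ if $j=1$. Put $r=\max\{r_{j^-},r_j\}$ and $\lambda=\max\{\lambda_{j^-},\lambda_j\}$.

Both $j$ and $j'$ are congruent to 1 modulo $2^{p-\lambda}$. Therefore $j'-j\ge2^{p-\lambda}\ge2^{-\lambda}/(8\epsilon)$. Spread the cost of task $j'$ evenly over the tasks $i\in(j,j']$. For each of them, $0<\Delta^i\le3\Delta^{j'}$, either by (6) or because $i=j'$. Writing $\Delta=\Delta^i$, the charge to task $i$ is at most
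$$C\,\epsilon L\,2^\lambda/\Delta.$$

If $r\le s$, then $2^\lambda\le16/D$. The charge is at most $Cf_D(\Delta)$, directly when $\Delta\ge D$ and by (3) otherwise.

If $r>s$, then (4) and (5) give $\Gamma^i\le12\cdot2^{-r}\le6\cdot2^{-s}<D$. In particular $\Delta<D$. Moreover,
$$2^\lambda\le2^r+2^q\le\frac{12}{\Delta+\epsilon}+32\,\theta^{-1/3}.$$
The first term contributes at most $Cg(\Delta)$. When $\Delta\le\theta^{1/3}$, so does the second, by (3). When $\Delta>\theta^{1/3}$, we have $\theta<1$ and $\epsilon L=\theta/w$, so $\epsilon L\theta^{-1/3}/\Delta\le\Delta/w$. The charge is again at most $Cf_D(\Delta)$.

*Step 4: cost of notes.* Consider a sleep that follows task $j$ and has $q\le\lambda_j<p$. Then $r_j>s$. Notes of $v=\lambda_j-q+1$ pulls occur in tasks $j+w,j+2w,\dots$ of this sleep. By (6), their cost is covered by charging $3v\Delta^i/w$ to each sleeping task $i$. Also $\Delta^i\le6\cdot2^{-r_j}<D$.

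If $v=1$, the charge is at most $3f_D(\Delta^i)$. If $v>1$, then $\lambda_j=r_j$ and $v\le2^{r_j-q}$. Hence $v\Delta^i\le6\cdot2^{-q}\le\theta^{1/3}$, and
$$\frac{v\Delta^i}w\le\frac{\theta^{1/3}}w\le\frac{\epsilon L}{\theta^{2/3}}\le2g(\Delta^i).$$
Summing the charges over tasks and arms proves (2).

Finally, let $D=\theta^{1/4}$. For $\Delta\ge D$, we have $f_D/g=(\Delta+\epsilon)/D\le2\theta^{-1/4}$. For $\Delta<D$, we have $f_D/g\le1+2D^3/\theta\le3\theta^{-1/4}$. ∎

### B. Proof of Theorem 2

We use two standard facts [13, Lemma 15.1 and Theorem 14.2].

- If one policy is run in two environments from the same initial distribution, then the divergence between the runs is the expected sum, under the first, of the divergences of the reward distributions pulled.
- For any laws $P,Q$ and event $F$, $P(F^c)+Q(F)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

Call a window *blank* if only arm 1 is pulled in it. A blank window can still carry information, because the policy may decide whether to leave it blank after seeing rewards of arm 1. The next lemma accounts for this.

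**Lemma 2.** Let $n\ge(32/\epsilon)^4$, and consider a safe policy with recall $w$. Let $A'$ and $B$ be separated instances. Suppose that in tasks $j,\dots,j'$ they differ only in arm $k$, with divergence from $B$ to $A'$ at most $\kappa$ per pull. Suppose that in task $j'$ arm 1 is the only optimal arm under $B$ and is suboptimal under $A'$. Assume one of the following.

(a) The instances agree before task $j$.

(b) We have $j>w$, arm 1 has the same distributions under both instances in the window of $j$, and this window is blank with probability at least $3/4$ under each.

Then the number $N$ of pulls of arm $k$ in tasks $j,\dots,j'$ satisfies $\mathbb E_B[N]\ge\log n/(8\kappa)$.

*Proof.* Assume (b), and draw a reward for every arm and every step in advance. Let $Z$ consist of the seed and all rewards drawn for arm 1 in the window. It has the same law $\Lambda$ under both instances. When the window is blank, $Z$ determines everything that the policy knows at the start of task $j$.

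For $\nu\in\{A',B\}$, let $\phi_\nu(z)=\Pr_\nu(\text{the window is blank}\mid Z=z)$, and put $\phi=\min\{\phi_{A'},\phi_B\}$. Since $\phi\ge\phi_{A'}+\phi_B-1$, we have $\int\phi\,d\Lambda\ge1/2$.

Define $Q_\nu$ as follows. Draw $z$ with density proportional to $\phi$ with respect to $\Lambda$. Then run tasks $j,\dots,j'$ under $\nu$, starting from the seed and blank window given by $z$. Rewards from task $j$ onward are independent of the past, and $\phi_\nu\ge\phi$. So every nonnegative function $V$ of this run satisfies
$$\mathbb E_\nu[V]\ge\tfrac12\,\mathbb E_{Q_\nu}[V].\tag{7}$$
The two laws start from the same distribution, so $\mathrm{KL}(Q_B\|Q_{A'})\le\kappa\,\mathbb E_{Q_B}[N]$.

Under (a), let $Q_\nu$ be the law of the actual run through task $j'$. Both (7) and the divergence bound then hold as well.

Let $F=\{N_1^{j'}\ge n/2\}$. The regret in task $j'$ is at least $n\epsilon/4$ on $F$ under $A'$, and on $F^c$ under $B$. Safety and (7) bound each of $Q_{A'}(F)$ and $Q_B(F^c)$ by $8/(\epsilon\sqrt n)$. Hence
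$$\kappa\,\mathbb E_{Q_B}[N]\ge\log\frac{\epsilon\sqrt n}{32}\ge\frac14\log n.$$
Applying (7) with $V=N$ finishes the proof. ∎

Let $m=\lceil a/\epsilon\rceil+1$, so that $m\le3a/\epsilon\le J/4$. For $j\le J-m+1$, to *raise arm $k$ at task $j$* is to change its mean from $1/2-a$ as follows. In task $j+i-1$, for $1\le i<m$, the mean becomes
$$\min\{1/2-a+i\epsilon,\ 1/2-\epsilon/2\}.$$
From task $j'=j+m-1$ onward, it is $1/2+\epsilon/2$.

Raising arm $k$ in $A_k$ gives a separated instance $A'$ that satisfies Assumption 1. The divergence from Bernoulli$(x)$ to Bernoulli$(y)$ is at most $(x-y)^2/(y(1-y))$. We may therefore take $\kappa=12b^2$ in Lemma 2.

Suppose that for each $k\ne1$ the lemma applies to at least $J/4$ indices $j$. Each pull is counted for at most $m$ indices, so
$$R_J(B)\ge(K-1)\,b\cdot\frac J{4m}\cdot\frac{\log n}{96b^2}\ge c_0(K-1)J\frac{\epsilon\log n}{ab}.\tag{8}$$

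For (i), take $a=b$. Then $A_k=B$, and condition (a) holds for every $j\le J-m+1$.

For (ii), part (i) and the hypothesis on $R_J(B)$ force $w<1/\epsilon\le J/4$. So the set
$$\mathcal J=\{w+1,\dots,J-m+1\}$$
has at least $J/2$ elements. Fix $k\ne1$. Each pull belongs to at most $w$ windows, so
$$\sum_{j\in\mathcal J}\Pr\nolimits_{A_k}(\text{the window of $j$ is not blank})\le\frac{wR_J(A_k)}a<\frac J{32}.$$
Fewer than $J/8$ terms exceed $1/4$. The same holds under $B$. Since $A'$ agrees with $A_k$ before task $j$, condition (b) holds for at least $J/4$ indices, and (8) follows. ∎

### C. Proof of Corollary 1

Here $L\le2\log n$. Define
$$U=\{x\in[\epsilon,1/4]:R_J(B_x)<c_0Jx/w\}.$$
Set $D=\max\{\theta^{1/3},\inf U\}$, or $D=1$ if $U$ is empty. Theorem 2(i) always gives $R_J(B_\Delta)\ge cJ\epsilon L/\Delta^2\ge cJg(\Delta)$.

Let $\Delta<D$. If $\Delta\notin U$, then also $R_J(B_\Delta)\ge c_0J\Delta/w$. If $\Delta\in U$, then $\Delta<\theta^{1/3}$, and so $\Delta/w\le\epsilon L/\Delta^2$. The claim follows in both cases.

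Let $\Delta\ge D$. Then $\theta<1$ and $D\Delta^2\ge\theta=w\epsilon L$, so $\Delta/w\ge f_D(\Delta)$. This settles the case $\Delta\notin U$. If $\Delta\in U$, choose $a\in U$ with $a\le\min\{\Delta,2D\}$ and apply Theorem 2(ii) with $b=\Delta$.

For the upper bound, $n\ge(32/\epsilon)^4$ and $J\le n$ imply the length condition of Theorem 1. The term $L/\Delta$ in (2) is at most $Jg(\Delta)\le Jf_D(\Delta)$. ∎

### D. Proof of Theorem 3

The assumptions give $L\le2\log n$ and $KJ^3L\le\sqrt n$. They also imply the length conditions of Theorems 1 and 2. Theorem 1 gives the upper bound.

For the lower bounds, we may assume that the policy has $R_J\le\theta^{-1/4}\mathcal C$ on every instance, since otherwise we are done. A separated instance has $\mathcal C\le4KJL/\epsilon\le KJ^2L$, and $\theta^{-1/4}\le J$. The policy is therefore safe.

Take $b=1/4$. By (1), $\mathcal C(B)\le32KJ\epsilon L$. Theorem 2(i) then gives $R_J(B)/\mathcal C(B)\ge c$, which settles the case $\theta=1$. From now on $\theta=w\epsilon L<1$, so $w\le J/4$. Put
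$$a=\theta^{1/4}/4\in[\epsilon,1/4],\qquad K'=K-1.$$

*Case 1: $K'a^2<2$.* This includes all $K\le32\theta^{-1/2}$. By (1), both $\mathcal C(A_k)$ and $\mathcal C(B)$ are at most $CJ\epsilon L/a^2$. If a hypothesis of Theorem 2(ii) fails, then one of these instances has ratio at least $ca^3/\theta$. Otherwise, $B$ has ratio at least $c/a$. Both quantities are at least $c\theta^{-1/4}$.

*Case 2: $K'a^2\ge2$.* We show that the policy must either record which arms have small gaps or search for them again.

Let $\sigma=\lfloor K'a^2\rfloor$, so that $2\le\sigma\le K'/16$. Draw a set $S\subseteq\{2,\dots,K\}$ of size $\sigma$ uniformly at random. The instance $\nu_S$ has identical tasks and deterministic rewards. Arm 1 pays $1/2$, the arms in $S$ pay $1/2-a$, and the others pay $1/4$. By (1), $\mathcal C(\nu_S)\le CKJ\epsilon L$.

Take $m$ and $\mathcal J$ from Appendix B, and fix $j\in\mathcal J$. Let $X$ count the suboptimal pulls in the window of $j$. Let $Y$ count the pulls of arms outside $S\cup\{1\}$ in tasks $j,\dots,j+m-1$. With expectations over $S$ and the seed, we claim that
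$$\mathbb E[Y]>K'/32\qquad\text{or}\qquad\mathbb E[X]\ge\sigma/(20L).\tag{9}$$

Suppose an arm $k\in S$ is not pulled in these $m$ tasks. Raising it at task $j$ then leaves the run through task $j+m-1$ unchanged, and the regret in that task becomes at least $n\epsilon/2$. By safety, this event has probability at most $2/(\epsilon\sqrt n)\le1/(4K)$. So all of $S$ is pulled with probability at least $3/4$.

Now assume $\mathbb E[Y]\le K'/32$, and put $x=4\mathbb E[X]$. By Markov's inequality, with probability at least $1/4$, all of $S$ is pulled, $X\le x$ and $Y\le K'/8$. Fix a seed for which this holds for at least a quarter of the sets $S$. Encode each such set by two items.

- **The window of $j$.** It is determined by the time, arm and reward of each suboptimal pull. There are at most $(2KT+1)^{\lfloor x\rfloor}\le T^{3x}$ possibilities.
- **A bit string.** List the distinct arms other than arm 1 in order of their first pull in the $m$ tasks, and record whether each belongs to $S$. There are at most $Y+\sigma\le K'/4$ bits, of which exactly $\sigma$ are ones. After padding with zeros, there are at most $\binom{\lfloor K'/4\rfloor}\sigma\le4^{-\sigma}\binom{K'}\sigma$ possibilities.

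Since the policy has recall $w$, these items let us replay the $m$ tasks and recover $S$. Hence $\frac14\le T^{3x}4^{-\sigma}$. As $\sigma\ge2$, this gives $x\ge\sigma/(5L)$ and proves (9).

One alternative in (9) holds for at least $J/4$ indices. A pull is counted in $Y$ for at most $m$ indices, and in $X$ for at most $w$ indices. Therefore
$$\mathbb E_S[R_J(\nu_S)]\ge cJ\min\Big\{\frac{K'}m,\frac{a\sigma}{wL}\Big\}\ge cKJ\epsilon\min\Big\{\frac1a,\frac{a^3}\theta\Big\}\ge cKJ\epsilon\,\theta^{-1/4}.$$
Some $\nu_S$ thus has ratio at least $c\theta^{-1/4}/L$. ∎

### E. Proof of Theorem 4

All rewards are Bernoulli. In $A$, the means are $(1/2,7/16)$ in every task. In $B$, they are $(3/8,1/4)$ when $w+1$ divides the task index, and $(1/2,1/4)$ otherwise.

Let $j\le J$ be a multiple of $w+1$. If its window is blank with probability less than $3/4$ under $A$ or $B$, then that instance has regret at least $1/64$ in the window.

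Otherwise, let $A'$ agree with $A$ before task $j$ and have means $(3/8,7/16)$ from then on. Lemma 2(b) applies with $j'=j$, $k=2$ and $\kappa=1$. It shows that $B$ has regret at least $(\log n)/64$ in task $j$. The blocks $\{j-w,\dots,j\}$ are disjoint, so the lower bound follows.

With unlimited recall, maximize the index $\hat\mu+\sqrt{2L/N}$, taken as infinite when $N=0$. Use the samples of the current task for arm 1 and those of all tasks for arm 2. By Hoeffding's inequality, every sample mean is within $\sqrt{2L/N}$ of its expectation, except with probability $4T^{-3}$.

On this event, an arm with current gap $\Delta>0$ is pulled only while its sample size is at most $8L/\Delta^2$. The regret per task is then at most $CL$ on separated instances, so the policy is safe for large $n$. In $A$ and $B$, only arm 2 is ever suboptimal. Its gap is at least $1/16$ and its sample is never reset, so the total regret is at most $CL$. ∎
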